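\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\title{Transaction Fee Mechanism Design for Users with Two Transactions:
Tight Welfare Bounds for Multi-Resource Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
No truthful transaction fee mechanism for finite blocks can resist
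deviations by users, by the miner, and by their off-chain coalition all
at once. If transactions are interchangeable and the miner is trusted,
however, the Vickrey auction is dominant-strategy incentive compatible
(DSIC), proof against off-chain agreements (OCA-proof), and efficient.
This paper shows that trusting the miner does not suffice when blocks
have several resources and a user may own two transactions. We
characterize the possibly randomized mechanisms in which truthful
bidding is both a dominant strategy for such users and jointly optimal
for the miner and all users, and we determine how much welfare these
mechanisms must lose.

With $m$ resources and small transactions, the best possible worst-case
approximation ratio is $\Theta(m/\log m)$. This is only a logarithmic
factor better than merging all resources into a single measure of gas.
With two resources the best ratio tends to $3/2$ as transactions become
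small. With lock-based parallel execution on $k$ cores and arbitrary
lock sets it is exactly $k$, the ratio obtained by leaving all but one
core idle. These lower bounds hold on mempools that fit entirely in one
block, and they persist if OCA-proofness is replaced by the condition
that the allocation ignore who claims to own each transaction. Finally,
with one resource and sizes in $[1,R]$, the best ratio of a
deterministic mechanism tends to $1+\ln R$ as blocks become large; here
one real and one fake transaction suffice for the lower bound.
\end{abstract}

\section{Introduction}\label{s:intro}

A block can hold only some of the transactions that are waiting for it.
A \emph{transaction fee mechanism (TFM)} chooses among them and sets
their fees. Roughgarden~\cite{R21} proposed three tests for such a
mechanism: users should have dominant strategies (DSIC), a myopic miner
should want to follow the rules (MMIC), and the miner and users together
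should gain nothing from an off-chain agreement (OCA-proofness). He
conjectured that no TFM passes all three, and Chung, Roughgarden, and
Shi~\cite{CRS24} proved this for truthful mechanisms with finite blocks.

That impossibility result depends on the miner's freedom to deviate. As
observed in~\cite{CRS24}, if all transactions have the same size, then a
second-price auction is DSIC and OCA-proof. It also maximizes welfare.
One might therefore hope that nothing else stands in the way once the
miner's discretion has been removed, for example by a multi-party
computation~\cite{SCW23}.

Real blocks differ from a set of identical slots in several ways:
\begin{enumerate}
\item[(1)] Transactions have different sizes, and they consume several
resources, such as computation, bandwidth, and storage.
\item[(2)] Transactions can be executed in parallel only if they do not
touch the same state.
\item[(3)] One user may create several transactions, and the protocol
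cannot verify who owns what.
\end{enumerate}
The model of~\cite{R21} allows variable sizes and assumes away
point~(3). Its concluding discussion notes that the one mechanism
studied there that is always DSIC, the tipless mechanism, can be
manipulated during a demand spike by a user with several transactions.
This leads to our main question. Given points (1)--(3) and a perfectly
honest miner, how much of a block can a DSIC and OCA-proof mechanism put
to use?

\subsection*{Multidimensional Blocks}

The simplest way to handle $m$ resources is to charge each transaction
a single amount of ``gas,'' equal to the largest fraction of any
resource that it uses. This loses a factor of $m$ in the worst
case~\cite{LNPR25}. Avoiding the loss is the purpose of multidimensional
fee markets~\cite{DECA23}, including Ethereum's separate markets for gas
and blobs. Parallel execution has a similar purpose, and promises up to
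$k$ times the throughput on $k$ cores.

We prove that, in the worst case, dominant strategies and OCA-proofness
cancel almost all of these gains. If truthful bidding is required to be
dominant for users with just two transactions, and to be jointly optimal
for the miner and all users, then every mechanism loses a factor of
$\Omega(m/\log m)$ with $m$ resources and a factor of $k$ with $k$
cores. The mechanism may randomize, burn fees in any way, depend on the
chain's history, and see every pending bid. Transactions may be
arbitrarily small relative to the block.

The loss is not confined to demand spikes. It occurs on mempools in
which all transactions fit in the block together and all bids are
arbitrarily high. To keep its incentive guarantees on congested
mempools, a mechanism has to turn away most of the transactions in some
uncongested ones. For small transactions, we also give mechanisms that
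match the bounds.

\subsection*{Paper Structure}

Section~\ref{s:prelim} sets up the model. Users may link transactions
into a common account, so that a mechanism can price them together. This
enlarges the design space of~\cite{R21} and so strengthens our lower
bounds. Section~\ref{s:ic} defines the incentive conditions.
Section~\ref{s:mechs} describes the mechanisms used for our upper
bounds. The main ones are the \emph{lane mechanisms}, which divide a
block into lanes that each have their own one-dimensional gas meter.

Section~\ref{s:results} proves the results.
Section~\ref{ss:char} shows that an OCA-proof TFM is DSIC if and only if
it charges Vickrey--Clarke--Groves (VCG) payments and its joint utility
is a submodular function of the set of transactions
(Theorem~\ref{t:char}). Users with two transactions already force
submodularity. They also force it, without any appeal to OCA-proofness,
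for every TFM whose allocation ignores how transactions are linked.

Section~\ref{ss:lower} turns submodularity into lower bounds. The idea
is to hide a block of mutually compatible transactions among decoys.
Locally each hidden transaction looks exactly like its decoys, while
globally the decoys all compete for a few shared resources. Choosing the
decoys from an error-correcting code gives the $\Omega(m/\log m)$ bound
(Theorem~\ref{t:lower}), and a simpler choice gives the bound of $k$ for
parallel execution (Theorem~\ref{t:cores}). Section~\ref{ss:upper}
shows that, for small transactions, lane mechanisms match the lower
bounds for two resources and, up to a constant factor, for $m$ resources
(Theorem~\ref{t:upper}).

Section~\ref{ss:det} returns to the setting of~\cite{R21}, with one
resource and deterministic mechanisms. There, OCA-proofness and
resistance to a single fake transaction force the attainable blocks to
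form a matroid. This costs a factor of about $1+\ln R$ when sizes vary
by a factor of $R$ (Theorem~\ref{t:det}). Section~\ref{s:disc}
discusses the limits of these results.

\subsection*{Related Work}

\paragraph{Impossibility results for TFMs.}
Chung and Shi~\cite{CS23} showed that, with finite blocks, user
incentive compatibility is inconsistent with resistance to side
contracts between the miner and a single user. That notion of
collusion-resistance is more demanding than OCA-proofness, and the
second-price auction fails it. The results of Chung, Roughgarden, and
Shi~\cite{CRS24} and of Gafni and Yaish~\cite{GY24} concern
OCA-proofness, but use MMIC as well. All of these works study
transactions of equal size. Our lower bounds use neither MMIC nor side
contracts with a subset of the users.

\paragraph{Multiple resources and parallel execution.}
Diamandis et al.~\cite{DECA23} and Angeris, Diamandis, and
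Moallemi~\cite{ADM24} study the adjustment of multidimensional base fees
over time. Lavee et al.~\cite{LNPR25} measure the capacity lost by
compressing many resources into one or a few gas meters. They impose the
compression as a restriction on the design, whereas here a loss of
nearly the same size is derived from incentive constraints. Fee design
for parallel execution is studied by Acilan et al.~\cite{ACHW25} and,
under uncertainty about execution, by Wadhwa et al.~\cite{WYZN26}.

\paragraph{False-name bidding.}
The closest earlier work is on combinatorial auctions. Yokoo, Sakurai,
and Matsubara~\cite{YSM04} proved that no auction is both efficient and
immune to bidding under several names. The connection between this
immunity for VCG and the submodularity of welfare is due to them, to
Ausubel and Milgrom~\cite{AM02}, and to Lehmann, Lehmann, and
Nisan~\cite{LLN06}. Theorem~\ref{t:char} carries that connection over to
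arbitrary burning rules and lotteries. Iwasaki et al.~\cite{I+10} bound
the efficiency of false-name-proof auctions for $m$ goods by $2/(m+1)$,
for deterministic auctions that satisfy additional axioms. Their goods
are in unit supply, so that one bidder can demand everything. Our bounds
allow randomization and arbitrarily large supply, and assume instead
OCA-proofness or an allocation that ignores accounts. Pan et
al.~\cite{PMSM24} characterize the non-wasteful, symmetric, truthful,
and Sybil-proof mechanisms for a single good.

\paragraph{Techniques.}
We use the uniqueness of Groves payments~\cite{H79}, a potential in the
style of Hart and Mas-Colell~\cite{HM89}, VCG over a fractional range
as in Lavi and Swamy~\cite{LS11}, and a lattice argument in the style of
Topkis~\cite{T78}. The method of hiding a solution among locally
symmetric alternatives comes from the lower bounds of Immorlica,
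Mahdian, and Mirrokni~\cite{IMM08} for cross-monotonic cost sharing.

\section{Preliminaries}\label{s:prelim}

\subsection{Transactions and Blocks}

Let $\T$ be the set of all potential transactions. Certain finite
subsets of $\T$ are \emph{feasible}, meaning that they fit in a block.
Every subset of a feasible set is feasible. For a finite set $S$, let
$r(S)$ denote the largest cardinality of a feasible subset of $S$. We
study three constraints. In each, $\T$ contains infinitely many
transactions of every permitted description.

\begin{example}[Multiple Resources]\label{ex:multi}
There are $m$ resources, each with capacity~1. A transaction $t$ has a
nonzero size vector $a_t\in[0,s]^m$, where $s\in(0,1]$ is a parameter. A
set $S$ is feasible if $\sum_{t\in S}a_{tj}\le 1$ for every
resource~$j$.
\end{example}

\begin{example}[Parallel Execution]\label{ex:cores}
Each transaction runs for one time step and locks a finite nonempty
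subset of an infinite set of keys. A set is feasible if it can be
scheduled on $k$ cores in $B$ steps so that no two transactions in the
same step lock a common key.
\end{example}

\begin{example}[Knapsack]\label{ex:knap}
Each transaction has a size in $[1,R]$. A set is feasible if its total
size is at most $C$, where $C\ge R$.
\end{example}

\subsection{The Design Space}

We consider a single block. The history of the chain is fixed, and the
mechanism may depend on it arbitrarily. Bids and valuations are amounts
per transaction, not per unit of size. They are represented by
nonnegative, finitely supported vectors indexed by $\T$, and a bid of
zero means that the transaction is not submitted. For $S\subseteq\T$,
the vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere, and
$b_{-S}=b-b_S$. We write $\one_S$ for the indicator vector of $S$.

A \emph{mempool} $M=(b,\A)$ consists of a bid vector $b$ and a partition
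$\A$ of $\supp(b)$ into \emph{accounts}.

\begin{definition}[Transaction Fee Mechanism]
A \emph{TFM} assigns to every mempool $M=(b,\A)$:
\begin{itemize}
\item[(a)] a lottery over feasible subsets of $\supp(b)$, under which
transaction $t$ is confirmed with probability $x_t(M)$;
\item[(b)] an expected payment $p_A(M)\ge0$ for each account $A\in\A$;
\item[(c)] an expected burn $q(M)$ with $0\le q(M)\le\sum_A p_A(M)$.
\end{itemize}
The miner receives the payments that are not burned. The TFM is
\emph{deterministic} if every lottery is a point mass.
\end{definition}

We write $x(b)$ for the allocation when every account is a single
transaction. No symmetry among transactions is assumed.

\begin{remark}[The Miner Is Trusted]
We assume that the mechanism is carried out as specified on whatever
mempool is submitted, and we allow payments to depend on losing bids.
Both assumptions favor the designer, so our lower bounds hold without
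them. Our upper bounds do rely on them.
\end{remark}

\subsection{Welfare}

The welfare of an allocation $x$ under valuations $v$ is $v\cdot x$.
Burned fees are not counted as a loss.

\begin{definition}[Approximation]\label{d:approx}
Let $\alpha\ge1$. A TFM is \emph{$\alpha$-approximate} if
\[
v\cdot x(v,\A)\ \ge\ \frac1\alpha\,\max_{S\text{ feasible}}\ \sum_{t\in S}v_t
\]
for every mempool $(v,\A)$. It is \emph{weakly $\alpha$-approximate} if,
for some $v_0>0$, this inequality holds whenever $\supp(v)$ is feasible,
every nonzero $v_t$ is at least $v_0$, and every account is a single
transaction.
\end{definition}

Our mechanisms achieve the first guarantee, and our lower bounds apply
even to the second. The threshold $v_0$ leaves room for a base fee.

\section{Users, Coalitions, and Incentive Compatibility}\label{s:ic}

\subsection{Users}

A user controls a finite set $A$ of transactions and has a value
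$v_t\ge0$ for each $t\in A$. Transactions of value zero are
\emph{fake}. The user's utility is $v_A\cdot x$ minus the payments of
its accounts. It may place any bids on $A$, and may divide the
transactions it submits among accounts in any way. The \emph{honest}
strategy is to bid $v_A$ from a single account.\footnote{As
in~\cite{CRS24}, a real transaction can be submitted only once.}

\begin{definition}[DSIC]
A TFM is \emph{$\ell$-DSIC} if the honest strategy maximizes the utility
of every user with $|A|\le\ell$, whatever the rest of the mempool. It is
\emph{DSIC} if it is $\ell$-DSIC for every $\ell$. It is
\emph{fake-proof} if the honest strategy is optimal in this sense for
every user with $|A|\le2$ and at most one nonzero value.
\end{definition}

Thus DSIC implies 2-DSIC, which implies fake-proofness, which implies
1-DSIC.

\begin{example}[VCG Is Not 2-DSIC~\cite{YSM04}]
Take two resources. A rival bids 10 for a transaction of size $(1,1)$.
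A user has transactions of sizes $(1,0)$ and $(0,1)$, each worth~8.
Under VCG the user wins both and pays~10. From two separate accounts,
it wins both and pays $2+2$.
\end{example}

\subsection{Off-Chain Agreements}

Transfers between the miner and the users cancel out, so their joint
utility is $v\cdot x-q$. Acting together they can submit any mempool,
by changing bids, regrouping accounts, and dropping or adding
transactions. For a given TFM, the most they can obtain is
\begin{equation}\label{eq:W}
W(v)=\sup_{M}\ \big(v\cdot x(M)-q(M)\big).
\end{equation}
Note that $W(0)=0$.

\begin{definition}[OCA-Proof]\label{d:oca}
A TFM is \emph{OCA-proof} if $v\cdot x(v,\A)-q(v,\A)=W(v)$ for every
mempool $(v,\A)$.
\end{definition}

This is the joint-utility form of OCA-proofness from~\cite{R21}, with
truthful bidding as the reference strategy. It is called \emph{global
side-contract-proofness} in~\cite{CRS24}. The original definition allows
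other reference strategies. Most of our lower bounds also hold under the
following condition, which does not mention collusion at all.

\begin{definition}[Account-Blind]
A TFM is \emph{account-blind} if $x(b,\A)$ does not depend on $\A$. Its
payments and burn may depend on $\A$.
\end{definition}

A mechanism that selects transactions by their sizes and bids, with no
regard to their creators, is account-blind. This includes all the
mechanisms studied in~\cite{R21}.

\section{Lane Mechanisms and Matroid Mechanisms}\label{s:mechs}

Given a function $W$, the \emph{VCG payment} of an account $A$ in a
mempool $M=(b,\A)$ is
\begin{equation}\label{eq:vcg}
p_A(M)=b_A\cdot x(M)-\big(W(b)-W(b_{-A})\big).
\end{equation}
Let $X$ be a set of allocations that is closed under setting coordinates
to zero, and each of which is the vector of marginals of a lottery over
feasible sets. The \emph{VCG mechanism over $X$} chooses an $x\in X$
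supported on $\supp(b)$ that maximizes $b\cdot x$, breaking ties without
regard to accounts. It burns nothing and charges~\eqref{eq:vcg} with
$W(b)=\max_{x\in X}b\cdot x$. The maximum is attained for all the sets
$X$ below. This mechanism is account-blind and OCA-proof by
construction. The difficulty lies in choosing $X$ so that it is DSIC.

\paragraph{Lanes.}
Consider $m$ resources, and suppose that $\sigma:=1-ms$ is positive.

\begin{definition}[Lane Mechanism]
A \emph{lane system} is a finite family of vectors $e^i\in\R^m_{>0}$
with $\sum_i e^i_j\le\sigma$ for every resource $j$. The \emph{gas} of
transaction $t$ in lane $i$ is $g_{ti}=\max_j a_{tj}/e^i_j$. The
corresponding \emph{lane mechanism} is the VCG mechanism over the
allocations $x_t=\sum_i x_{ti}$ that satisfy
\begin{equation}\label{eq:lp}
x_{ti}\ge0,\qquad \sum_i x_{ti}\le1\ \text{ for all }t,\qquad
\sum_t g_{ti}\,x_{ti}\le1\ \text{ for all }i.
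\end{equation}
\end{definition}

Every such $x$ can be implemented by a lottery. Its load on resource $j$
is $\sum_{t,i}a_{tj}x_{ti}\le\sum_i e^i_j\le\sigma$. Consider the
polytope of vectors in $[0,1]^{\supp(x)}$ that have the same $m$ loads
as $x$, and write $x$ as a convex combination of its vertices. Each
vertex has at most $m$ fractional coordinates. Draw a vertex and round
these coordinates at random, preserving their expectations. Rounding
adds at most $ms$ to each load, so the result is feasible.

\paragraph{Matroids.}
Suppose that the independent sets of a matroid on $\T$ are all feasible.
The corresponding \emph{matroid mechanism} is the VCG mechanism over
their indicator vectors, and it is deterministic. For example, the
\emph{serial auction} for parallel execution uses the matroid of all
sets of at most $B$ transactions, which one core can execute.

\section{Main Results: What Do DSIC and OCA-Proofness Cost?}\label{s:results}

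Table~\ref{tab:main} summarizes the bounds proved in this section.

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|c|}\hline
Constraint & Lower bound & Upper bound & Theorems\\ \hline
one resource & $1$ & $1/(1-s)$ & \ref{t:upper}\\
two resources & $3/2$ & $3/(2-4s)$ & \ref{t:two}, \ref{t:upper}\\
$m$ resources, $s\le 1/(2m)$ & $\Omega(m/\log m)$ & $O(m/\log m)$ & \ref{t:lower}, \ref{t:upper}\\
$k$ cores & $k$ & $k$ & \ref{t:cores}\\
knapsack, deterministic & $\lambda-R/C$ & $\lambda/(1-\lambda R/C)$ & \ref{t:det}\\ \hline
\end{tabular}
\caption{Approximation ratios of OCA-proof TFMs, with $\lambda=1+\ln R$.
The lower bounds need only 2-DSIC. The upper bounds are achieved by DSIC
mechanisms, whenever the denominators are positive.}\label{tab:main}
\end{table}

\subsection{Two Transactions Force Submodularity}\label{ss:char}

For a set function $f$, write $f(P\mid D)=f(P\cup D)-f(D)$. If $f$ is
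submodular and $S_1,\dots,S_n$ are disjoint subsets of $S$, then
\begin{equation}\label{eq:marg}
\sum_{i} f(S_i\mid S\setminus S_i)\ \le\
f(S)-f\big(S\setminus\textstyle\bigcup_i S_i\big).
\end{equation}
We call a function $W$ on bid vectors \emph{submodular} if, for every
$v$, the set function $S\mapsto W(v_S)$ is submodular.

We will use the standard envelope formula. If $y$ is bounded and
$g(\tau')\ge g(\tau)+(\tau'-\tau)y(\tau)$ for all $\tau,\tau'\in[0,1]$,
then $g$ is convex and $g(1)-g(0)=\int_0^1y(\tau)\,d\tau$.

\begin{lemma}[Payments Are VCG Payments]\label{l:groves}
\mbox{}
\begin{itemize}
\item[(a)] In an $\ell$-DSIC and OCA-proof TFM, every account with at
most $\ell$ transactions pays~\eqref{eq:vcg}, with $W$ given
by~\eqref{eq:W}.
\item[(b)] For every 2-DSIC and account-blind TFM there is a function
$W$ with $W(0)=0$ such that every account with at most two transactions
pays~\eqref{eq:vcg}.
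\end{itemize}
\end{lemma}

\begin{proof}
Fix a mempool $(b,\A)$ and an account $A$ of the stated size, and hold
the other accounts fixed. Let $u(v_A)$ be the utility of an honest user
who controls $A$ and has values $v_A$, and let $\hat x(v_A)$ be the
resulting allocation. Then $u(0)=0$. A user with values $v'_A$ can
imitate one with values $v_A$, so
\begin{equation}\label{eq:ic}
u(v'_A)\ \ge\ u(v_A)+(v'_A-v_A)\cdot\hat x(v_A).
\end{equation}
We must show that $u(b_A)=W(b)-W(b_{-A})$.

For part~(a), Definition~\ref{d:oca} and~\eqref{eq:W} imply that the
function $v_A\mapsto W(v_A+b_{-A})$ also satisfies~\eqref{eq:ic}, with
the same $\hat x$. Apply the envelope formula to both functions along
the segment from $0$ to $b_A$.

For part~(b), define $U_t(b)=\int_0^{b_t}x_t(z\one_{\{t\}}+b_{-\{t\}})\,dz$.
Because the TFM is account-blind, the envelope formula gives
$u(b_A)=U_t(b)$ when $A=\{t\}$. When $A=\{t,t'\}$, apply the formula
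along the two paths from $0$ to $b_A$ that raise one coordinate at a
time:
\begin{equation}\label{eq:swap}
u(b_A)=U_t(b_{-\{t'\}})+U_{t'}(b)=U_{t'}(b_{-\{t\}})+U_t(b).
\end{equation}
List $\supp(b)$ as $t_1,\dots,t_n$ and set
$W(b)=\sum_{i}U_{t_i}(b_{\{t_1,\dots,t_i\}})$. The second equality
in~\eqref{eq:swap} holds for every bid vector, so this sum is unchanged
when two adjacent transactions are swapped. It is therefore independent
of the order. Listing the transactions of $A$ last gives
$u(b_A)=W(b)-W(b_{-A})$.
\end{proof}

\begin{lemma}[Submodularity]\label{l:sub}
If a TFM is 2-DSIC, and is OCA-proof or account-blind, then the function
$W$ of Lemma~\ref{l:groves} is submodular.
\end{lemma}

\begin{proof}
Fix $b$ and distinct $t,t'\in\supp(b)$. Consider a user who owns $t$ and
$t'$ and has values $b_t$ and $b_{t'}$. The user does not gain by
submitting the same bids from two accounts. By Lemma~\ref{l:groves},
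\[
W(b)-W(b_{-\{t,t'\}})\ \ge\
\big(W(b)-W(b_{-\{t\}})\big)+\big(W(b)-W(b_{-\{t'\}})\big).
\]
That is, $W(b_{-\{t\}})+W(b_{-\{t'\}})\ge W(b)+W(b_{-\{t,t'\}})$. Taking
$b=v_S$ for all $S$ gives the usual local criterion for the
submodularity of $S\mapsto W(v_S)$.
\end{proof}

\begin{theorem}[Characterization]\label{t:char}
An OCA-proof TFM is DSIC if and only if its function $W$
in~\eqref{eq:W} is submodular and every account pays~\eqref{eq:vcg}.
Moreover, every 2-DSIC and OCA-proof TFM becomes DSIC when its payments
are replaced by~\eqref{eq:vcg}.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{l:groves} and~\ref{l:sub}. For the
remaining claims, suppose that the allocation and burn satisfy
Definition~\ref{d:oca}, that $W$ is submodular, and that payments are
given by~\eqref{eq:vcg}. Fix a mempool with bids $b$, allocation $x$,
and burn $q$, so that $W(b)=b\cdot x-q$.

The payments are nonnegative, because
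$W(b_{-A})\ge b_{-A}\cdot x-q=W(b)-b_A\cdot x$. By~\eqref{eq:marg} they
sum to at least $b\cdot x-W(b)=q$, and so they cover the burn.

Now suppose that a user with values $v_A$ has submitted the bids $b_A$,
divided among any number of accounts. By~\eqref{eq:marg}, these accounts
together pay at least $b_A\cdot x-W(b)+W(b_{-A})$. The user's utility is
therefore at most
\[
(v_A+b_{-A})\cdot x-q-W(b_{-A})\ \le\ W(v_A+b_{-A})-W(b_{-A}),
\]
and the right-hand side is the utility of the honest strategy.
\end{proof}

The next proposition extracts what the lower bounds need.

\begin{prop}[A Submodular Estimate of Capacity]\label{p:sandwich}
Suppose that a TFM is 2-DSIC, is OCA-proof or account-blind, and is
weakly $\alpha$-approximate. For every $\beta>\alpha$ there is a
monotone submodular function $f$ on the finite subsets of $\T$ such that
\[
0\le f(S)\le r(S)\ \text{ for every }S,\qquad
f(S)\ge |S|/\beta\ \text{ for every feasible }S.
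\]
\end{prop}

\begin{proof}
Take $W$ from Lemma~\ref{l:groves}. Choose $V$ so large that
$(1-v_0/V)/\alpha\ge1/\beta$, and let $f(S)=W(V\one_S)/V$. This function
is submodular by Lemma~\ref{l:sub}.

Apply Lemma~\ref{l:groves} and~\eqref{eq:ic} to accounts with one
transaction. They show that $W$ is convex in each coordinate $b_t$
separately, with subgradient $x_t(b)\in[0,1]$. Hence $f$ is monotone and
nonnegative.

Fix a nonempty $S$, and restrict $W$ to vectors supported on $S$. The
restriction is Lipschitz. By Rademacher's theorem it is differentiable
at almost every $b\in\R^S_{>0}$, and at such points its gradient is
$x(b)$. By Fubini's theorem, almost every $\eta\in\R^S_{>0}$ then
satisfies
\begin{equation}\label{eq:line}
W(\eta+V\one_S)-W(\eta)=\int_0^V N(z)\,dz,\qquad\text{where }
N(z)=\sum_{t\in S}x_t(\eta+z\one_S).
\end{equation}
The quantity $N(z)$ is the expected number of confirmed transactions, so
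$N(z)\le r(S)$. If $S$ is feasible and $z\ge v_0$, then the welfare
guarantee gives $(z+\|\eta\|_\infty)N(z)\ge z|S|/\alpha$, and hence
\[
N(z)\ \ge\ \frac{v_0}{v_0+\|\eta\|_\infty}\cdot\frac{|S|}{\alpha}.
\]
Let $\eta\to0$ in~\eqref{eq:line}. We obtain $W(V\one_S)\le V r(S)$ and,
for feasible $S$, $W(V\one_S)\ge(V-v_0)|S|/\alpha$.
\end{proof}

\subsection{Lower Bounds}\label{ss:lower}

Throughout this subsection, there is an integer $B\ge1$ and, for each
nonempty $Z\subseteq[m]$, a set $X_Z$ of $B$ transactions that
\emph{use} exactly the resources in $Z$. In Example~\ref{ex:multi} we
take $B=\lceil1/s\rceil$, and the transactions of $X_Z$ have size $1/B$
on each resource in $Z$ and size zero elsewhere. In
Example~\ref{ex:cores} the resources are $m$ of the keys, and the
transactions of $X_Z$ lock $Z$. In both cases:
\begin{quote}
$(\ast)$ Among these transactions, a feasible set contains at most $B$
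that use any given resource.
\end{quote}

\begin{theorem}[Two Resources]\label{t:two}
Let $m\ge2$ and $s\in(0,1]$. If a TFM for $m$ resources is 2-DSIC, is
OCA-proof or account-blind, and is weakly $\alpha$-approximate, then
$\alpha\ge3/2$.
\end{theorem}

\begin{proof}
Take $\beta>\alpha$ and $f$ from Proposition~\ref{p:sandwich}. Write
$X_1,X_2,X_{12}$ for the sets with $Z=\{1\},\{2\},\{1,2\}$. Both
$X_{12}$ and $X_1\cup X_2$ are feasible. By $(\ast)$, submodularity, and
monotonicity,
\[
2B\ \ge\ f(X_1\cup X_{12})+f(X_2\cup X_{12})\ \ge\
f(X_{12})+f(X_1\cup X_2)\ \ge\ \frac{3B}{\beta}.
\]
Now let $\beta$ decrease to $\alpha$.
\end{proof}

With more resources, we hide a feasible set among decoys.

\begin{lemma}[Planting Lemma]\label{l:plant}
Let $\C$ be a family of $N\ge2$ subsets of $[n]$, each of size $d$, such
that $|c\setminus c'|\ge\Delta>0$ for all distinct $c,c'\in\C$. Suppose
that $m\ge(n-d)+Kd$, and that $X_{Z_1}\cup\dots\cup X_{Z_K}$ is feasible
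whenever $Z_1,\dots,Z_K$ are disjoint sets of size $d$. If a TFM is
2-DSIC, is OCA-proof or account-blind, and is weakly
$\alpha$-approximate, then
\[
\alpha\ \ge\ K\Big/\left(\frac{n-d}{\Delta}+\frac{Kn}{dN}\right).
\]
\end{lemma}

\begin{proof}
Take $\beta>\alpha$ and $f$ from Proposition~\ref{p:sandwich}. Choose,
uniformly at random, disjoint subsets $H,Z_1,\dots,Z_K$ of $[m]$ with
$|H|=n-d$ and $|Z_i|=d$. For each $i$, choose $c_i\in\C$ uniformly and
independently. Then choose a uniformly random bijection
$\phi_i:[n]\to Z_i\cup H$ that maps $c_i$ onto $Z_i$. Define
\[
G_i=\bigcup_{c\in\C}X_{\phi_i(c)},\qquad P_i=X_{Z_i},\qquad
D_i=G_i\setminus P_i.
\]
We call $P=\bigcup_iP_i$ the planted set and $D=\bigcup_iD_i$ the
decoys.

We first show that $P_i$ adds little to its own decoys. Conditioned on
$c_i$, the distribution of $\phi_i$ is invariant under permutations of
$[m]$, so $\phi_i$ is a uniformly random injection from $[n]$ to $[m]$.
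Hence $\phi_i$ and $c_i$ are independent. Conditioned on $\phi_i$, then,
the set $G_i$ is fixed and $P_i$ is a uniformly random one of its $N$
disjoint parts $X_{\phi_i(c)}$. Each transaction of $G_i$ uses $d$ out
of the same $n$ resources, so $(\ast)$ gives
$f(G_i)\le r(G_i)\le nB/d$. By~\eqref{eq:marg},
\begin{equation}\label{eq:local}
\E\big[f(P_i\mid D_i)\big]\ \le\ \frac{nB}{dN}.
\end{equation}

Next we show that all the decoys together are worth little. If
$c\ne c_i$, then $\phi_i(c\setminus c_i)\subseteq H$. Every decoy thus
uses at least $\Delta$ of the $n-d$ resources in $H$, and $(\ast)$ gives
\begin{equation}\label{eq:global}
f(D)\ \le\ r(D)\ \le\ \frac{(n-d)B}{\Delta}.
\end{equation}

The set $P$ is feasible and has $KB$ transactions. By monotonicity and
submodularity,
\[
\frac{KB}{\beta}\ \le\ f(P)\ \le\ f(P\cup D)\ \le\
f(D)+\sum_{i=1}^K f(P_i\mid D_i).
\]
Take expectations, substitute~\eqref{eq:local} and~\eqref{eq:global},
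and let $\beta$ decrease to $\alpha$.
\end{proof}

\begin{theorem}[Many Resources]\label{t:lower}
Let $m\ge2$, $s\in(0,1]$, and $d=\lceil8\ln m\rceil$. If a TFM for $m$
resources is 2-DSIC, is OCA-proof or account-blind, and is weakly
$\alpha$-approximate, then
\[
\alpha\ \ge\ \frac{\lfloor m/d\rfloor-1}{5}.
\]
In particular, $\alpha=\Omega(m/\log m)$.
\end{theorem}

\begin{proof}
Let $K=\lfloor m/d\rfloor-1$. We may assume that $K\ge1$. By Hoeffding's
inequality, at most an $e^{-d/8}$ fraction of $\{0,1\}^d$ lies at
Hamming distance less than $d/4$ from any given word. Choosing words
greedily therefore yields a code with $N\ge e^{d/8}\ge m$ words and
pairwise distances at least $d/4$.

Identify a word $c$ with the subset $\{(j,c_j):j\in[d]\}$ of
$[d]\times\{0,1\}$. This gives a family $\C$ with $n=2d$ and
$\Delta=d/4$. We have $m\ge d+Kd$, and sets $X_Z$ with disjoint $Z$ fit
in a block together. Since $2K\le m\le N$, Lemma~\ref{l:plant} gives
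$\alpha\ge K/(4+2K/N)\ge K/5$.
\end{proof}

\begin{theorem}[Parallel Execution]\label{t:cores}
Consider parallel execution on $k$ cores, with any $B\ge1$. If a TFM is
2-DSIC, is OCA-proof or account-blind, and is weakly
$\alpha$-approximate, then $\alpha\ge k$. The serial auction is DSIC,
OCA-proof, and $k$-approximate.
\end{theorem}

\begin{proof}
Fix $d\ge1$, and let $\C$ consist of all subsets of $[d+1]$ of size $d$.
Then $n=N=d+1$ and $\Delta=1$. Take $K=k$ and $m=1+kd$. If
$Z_1,\dots,Z_k$ are disjoint, then $X_{Z_i}$ can run on core $i$, so the
union of these sets is feasible. Lemma~\ref{l:plant} gives
$\alpha\ge k/(1+k/d)$. Now let $d\to\infty$.

For every matroid mechanism, the greedy algorithm shows that
\begin{equation}\label{eq:matroid}
W(v_S)=\int_0^\infty\operatorname{rank}\big(\{t\in S:v_t>z\}\big)\,dz.
\end{equation}
This is submodular in $S$, so every matroid mechanism is DSIC by
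Theorem~\ref{t:char}. The serial auction confirms the $B$ highest bids,
and a feasible set has at most $kB$ transactions.
\end{proof}

\begin{remark}[Small Lock Sets]
Large lock sets are needed only for the exact constant. Using the code
from Theorem~\ref{t:lower} with $d=\lceil8\ln(2k)\rceil$ and $K=k$ gives
$\alpha\ge k/5$ when each transaction locks $O(\log k)$ keys.
\end{remark}

A natural plan for a multidimensional version of EIP-1559 is to post a
base fee for each resource and to fall back on some auction when the
transactions willing to pay do not all fit. No choice of fallback gives
both guarantees.

\begin{corollary}[No Fallback for Multidimensional Base Fees]\label{c:fallback}
Let $m\ge2$, and fix a base fee for each resource. Suppose that a TFM
confirms the whole mempool whenever it is feasible and every bid covers
the base fees. If the TFM is OCA-proof or account-blind, then it is not
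2-DSIC.
\end{corollary}

\begin{proof}
Let $v_0$ exceed the sum of the base fees. The TFM is then weakly
1-approximate, and Theorem~\ref{t:two} applies.
\end{proof}

\subsection{Matching Upper Bounds}\label{ss:upper}

Given prices $y_i\ge0$ for the lanes, let $\pi_t(y)=\min_i g_{ti}y_i$
denote the cost of transaction $t$ in its cheapest lane.

\begin{lemma}[Lane Mechanisms Are DSIC]\label{l:lanes}
Every lane mechanism is DSIC and OCA-proof. It is $\alpha$-approximate,
for $\alpha\ge1$, provided that
\begin{equation}\label{eq:crit}
\sum_{t\in S}\pi_t(y)\ \le\ \alpha\sum_i y_i
\qquad\text{for every }y\ge0\text{ and every feasible }S.
\end{equation}
\end{lemma}

\begin{proof}
Fix $v$, and let $h_t(y)=\max\{0,v_t-\pi_t(y)\}$. Linear programming
duality applied to~\eqref{eq:lp} gives
\begin{equation}\label{eq:dual}
W(v_S)=\min_{y\ge0}\Big(\sum_iy_i+\sum_{t\in S}h_t(y)\Big).
\end{equation}
Let $y$ and $y'$ attain the minimum for sets $S$ and $S'$. We use their
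coordinatewise maximum $y\vee y'$ for $S\cup S'$ and their minimum
$y\wedge y'$ for $S\cap S'$. The total of all the lane prices is
unchanged. Each $h_t$ is nonincreasing, and
$\pi_t(y\wedge y')=\min\{\pi_t(y),\pi_t(y')\}$. Hence
\[
h_t(y\vee y')\le\min\{h_t(y),h_t(y')\},\qquad
h_t(y\wedge y')=\max\{h_t(y),h_t(y')\}.
\]
Summing over $t$ gives
$W(v_{S\cup S'})+W(v_{S\cap S'})\le W(v_S)+W(v_{S'})$. The mechanism is
therefore DSIC, by Theorem~\ref{t:char}.

For the welfare guarantee, let $y$ attain the minimum in~\eqref{eq:dual}
for the set $\supp(v)$. Every feasible $S$ satisfies
\[
\sum_{t\in S}v_t\ \le\ \sum_{t\in S}h_t(y)+\sum_{t\in S}\pi_t(y)\ \le\
\alpha W(v),
\]
and $W(v)$ is the welfare of the mechanism.
\end{proof}

\begin{theorem}[Optimal Lane Systems]\label{t:upper}
Suppose that $\sigma=1-ms>0$. There is a DSIC, OCA-proof, and
account-blind TFM for $m$ resources that is $\alpha$-approximate, with:
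\begin{itemize}
\item[(a)] $\alpha=m/\sigma$, for every $m$;
\item[(b)] $\alpha=3/(2\sigma)$, for $m=2$;
\item[(c)] $\alpha=20m/(\sigma L)$, for $m\ge4$, where
$L=\lfloor\frac12\log_2m\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we verify~\eqref{eq:crit}. Fix a feasible set $S$, and let
$w_t=\sum_ja_{tj}$. Note that $\sum_{t\in S}w_t\le m$.

For part~(a), use the single lane $(\sigma,\dots,\sigma)$. This is the
usual gas meter, and $\pi_t(y)\le y_1w_t/\sigma$.

For part~(b), use the two lanes $\sigma(\frac23,\frac13)$ and
$\sigma(\frac13,\frac23)$. Then
\[
\pi_t(y)=\frac{3}{2\sigma}\min\big\{y_1\max\{a_{t1},2a_{t2}\},\
y_2\max\{2a_{t1},a_{t2}\}\big\}.
\]
We claim that the minimum is at most $y_1a_{t1}+y_2a_{t2}$. If
$a_{t1}\ge2a_{t2}$, its first term is $y_1a_{t1}$. If
$a_{t2}\ge2a_{t1}$, its second term is $y_2a_{t2}$. Otherwise the
minimum equals
\[
\min\{2y_1a_{t2},\,2y_2a_{t1}\}\ \le\ 2\sqrt{y_1a_{t1}\cdot y_2a_{t2}}\
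\le\ y_1a_{t1}+y_2a_{t2}.
\]
Summing the claim over $t\in S$ gives~\eqref{eq:crit}.

For part~(c), we use many lanes, each generous with a different random
set of resources. Every transaction finds a few lanes that suit it, and
different transactions mostly find different ones. Let
$z\in\{1,\dots,L\}^m$ be a random vector with independent coordinates
and $\Pr[z_j\ge h]=2^{1-h}$ for $h=1,\dots,L$. For each possible value
of $z$, create the lane $e^z=\frac\sigma2\Pr[z]\cdot z$. Because
$\E[z_j]<2$, this is a lane system. Write the price of lane $z$ as
$y_z=\Pr[z]\,\rho(z)$. Then
\begin{equation}\label{eq:pi}
\sum_zy_z=\E[\rho],\qquad
\pi_t(y)=\frac2\sigma\min_z\Big(\rho(z)\max_j\frac{a_{tj}}{z_j}\Big).
\end{equation}

Let $F_t$ be the event that $z_j\ge La_{tj}/w_t$ for all $j$. It depends
only on the coordinates in $J_t=\{j:a_{tj}>w_t/L\}$, and $|J_t|\le L$.
Its probability is
\[
\Pr[F_t]=\prod_{j\in J_t}2^{1-\lceil La_{tj}/w_t\rceil}\ \ge\
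\prod_{j\in J_t}2^{-La_{tj}/w_t}\ \ge\ 2^{-L}.
\]
When $F_t$ occurs, $\max_ja_{tj}/z_j\le w_t/L$. To measure how crowded a
lane is, define
\[
\Lambda(z)=\sum_{t\in S}w_t\,\frac{\one[F_t]}{\Pr[F_t]}.
\]

Fix $t\in S$ and condition on $F_t$. If $J_{t'}$ is disjoint from $J_t$,
then $F_{t'}$ is independent of $F_t$, and $t'$ contributes $w_{t'}$ to
the conditional expectation of $\Lambda$. Every other $t'\in S$
contributes at most $2^Lw_{t'}$. Since $w_{t'}\le La_{t'j}$ for
$j\in J_{t'}$, the total of $w_{t'}$ over these other transactions is at
most
\[
\sum_{j\in J_t}\ \sum_{t'\in S}La_{t'j}\ \le\ L^2.
\]
Using $L^2\le\frac98\,2^L$ and $4^L\le m$, we conclude that
$\E[\Lambda\mid F_t]\le m+2^LL^2\le\frac{17}{8}m$. By Markov's
inequality, $\Pr[\Lambda\le5m\mid F_t]\ge\frac12$.

A minimum is at most an average, so~\eqref{eq:pi} gives
\[
\pi_t(y)\ \le\ \frac{2w_t}{\sigma L}\,
\E\big[\rho\mid F_t,\ \Lambda\le5m\big]\ \le\
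\frac{4w_t}{\sigma L}\,\E\big[\rho\cdot\one[\Lambda\le5m]\mid F_t\big].
\]
Summing over $t\in S$ and using the definition of $\Lambda$,
\[
\sum_{t\in S}\pi_t(y)\ \le\
\frac{4}{\sigma L}\,\E\big[\rho\cdot\Lambda\cdot\one[\Lambda\le5m]\big]\
\le\ \frac{20m}{\sigma L}\sum_zy_z. \qedhere
\]
\end{proof}

Theorems~\ref{t:two}, \ref{t:lower}, and~\ref{t:upper} combine to give
our main result.

\begin{corollary}[Tight Bounds for Small Transactions]
For $m\ge2$ and $s\le1/(2m)$, the best approximation ratio of a DSIC and
OCA-proof TFM for $m$ resources is $\Theta(m/\log m)$. For $m=2$, the
best ratio tends to $3/2$ as $s\to0$. The same statements hold with
2-DSIC in place of DSIC, and with account-blindness in place of
OCA-proofness.
\end{corollary}

\subsection{Deterministic Mechanisms with One Resource}\label{ss:det}

By Theorem~\ref{t:upper}(a), a randomized mechanism for one resource and
small transactions loses almost nothing. Deterministic mechanisms do
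worse, even if each user has only one real transaction. Call a set
\emph{attainable} for a deterministic TFM if it is contained in the
block confirmed on some mempool.

\begin{prop}[Attainable Sets Form a Matroid]\label{p:matroid}
If a deterministic TFM is fake-proof and OCA-proof, then for every
finite $E\subseteq\T$, the attainable subsets of $E$ are the independent
sets of a matroid.
\end{prop}

\begin{proof}
The family $\I$ of attainable subsets of $E$ is nonempty and closed
under taking subsets. Such a family is a matroid if and only if the
augmentation axiom holds for all pairs $I,J\in\I$ with
$|I\setminus J|=1$ and $|J\setminus I|=2$
\cite[Theorem~39.1]{S03}. Suppose that it fails. Then there are a set
$Z$ and distinct transactions $t,t',t''\notin Z$ such that
\[
Z\cup\{t''\},\ Z\cup\{t,t'\}\in\I,\qquad
Z\cup\{t'',t\},\ Z\cup\{t'',t'\}\notin\I.
\]
For each $I\in\I$, fix a mempool on which a superset of $I$ is
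confirmed. Let $Q$ be the largest burn on these finitely many mempools.
For $v$ supported on $E$, let $w(v)=\max_{I\in\I}\sum_{i\in I}v_i$.
By~\eqref{eq:W},
\begin{equation}\label{eq:close}
w(v)-Q\ \le\ W(v)\ \le\ w(v).
\end{equation}

Let $D=3Q+1$. Suppose that each transaction of $Z$ bids $3D$ and that
$t''$ bids $D$, all from separate accounts. Consider a user who owns
$t$, with value $D$, and the fake transaction $t'$. The value of $w$ is
$3D|Z|+D$ if the user submits nothing, and also if it bids $D$ on just
one of $t$ and $t'$. By Lemma~\ref{l:groves}(a) with $\ell=1$
and~\eqref{eq:close}, the user's honest utility is at most $Q$.

Suppose instead that the user bids $D$ on both $t$ and $t'$, from
separate accounts. Now $w=3D|Z|+2D$. The confirmed bids total at least
$W\ge w-Q>3D|Z|+D$, which is possible only if $t$ and $t'$ are both
confirmed. Removing either of them lowers $W$ by at least $D-Q$, so
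by~\eqref{eq:vcg} each pays at most $Q$. The user's utility is at least
$D-2Q>Q$, contradicting fake-proofness.
\end{proof}

\begin{theorem}[Deterministic Knapsack Mechanisms]\label{t:det}
Consider sizes in $[1,R]$ and capacity $C$, and let $\lambda=1+\ln R$.
If a deterministic TFM is fake-proof, OCA-proof, and weakly
$\alpha$-approximate, then $\alpha\ge\lambda-R/C$. If $C>\lambda R$,
then there is a deterministic, DSIC, and OCA-proof TFM that is
$\lambda/(1-\lambda R/C)$-approximate.
\end{theorem}

\begin{proof}
For the lower bound, fix sizes $1=s_1<\dots<s_n=R$ and set $s_0=0$. Let
$E_i$ be a set of $\lfloor C/s_i\rfloor$ transactions of size $s_i$.
Each $E_i$ is feasible. On the mempool in which each transaction of
$E_i$ bids $v_0$, the TFM confirms at least $|E_i|/\alpha$ of them. So
$E_i$ has rank at least $|E_i|/\alpha$ in the matroid on
$\bigcup_iE_i$ given by Proposition~\ref{p:matroid}.

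Start with a basis of $E_n$, extend it to a basis of
$E_n\cup E_{n-1}$, and continue in this way. The result is a single
attainable set that, for every $i$, contains at least $|E_i|/\alpha$
transactions of size at least $s_i$. Attainable sets are feasible, so
\[
C\ \ge\ \sum_{i=1}^n(s_i-s_{i-1})\frac{|E_i|}{\alpha}\ \ge\
\frac1\alpha\Big(C\sum_{i=1}^n\frac{s_i-s_{i-1}}{s_i}-R\Big).
\]
As the grid is refined, the last sum tends to $1+\ln R$.

For the upper bound, call a set independent if, for every $z\in[1,R]$,
it has at most $\lfloor C/(\lambda z)\rfloor$ transactions of size at
least $z$. These constraints apply to a chain of sets, so they define a
matroid. The total size of an independent set is at most
$C/\lambda+\int_1^RC/(\lambda z)\,dz=C$. The corresponding matroid
mechanism is OCA-proof, and it is DSIC by~\eqref{eq:matroid} and
Theorem~\ref{t:char}.

Let $S$ be feasible and let $\theta=1/\lambda-R/C$. The set $S$ has at
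most $C/z$ transactions of size at least $z$, and
\[
\theta\,\frac Cz\ =\ \frac{C}{\lambda z}-\frac Rz\ \le\
\Big\lfloor\frac{C}{\lambda z}\Big\rfloor .
\]
Thus $\theta\one_S$ satisfies all the constraints. A chain of
constraints is totally unimodular, so $\theta\one_S$ is a convex
combination of independent sets. One of these sets has value at least
$\theta\sum_{t\in S}v_t$.
\end{proof}

\section{Discussion}\label{s:disc}

\paragraph{``Usually'' versus ``always.''}
The 1559 and tipless mechanisms of~\cite{R21} each give up one guarantee
when the base fee is too low for current demand. With identical slots,
this can be blamed on the miner, since a trusted miner could run a
Vickrey auction. Corollary~\ref{c:fallback} shows that with two
resources it can no longer be, once a user may own two transactions.
Theorems~\ref{t:lower} and~\ref{t:cores} measure the cost of insisting
on both guarantees in every block. We read them as an argument for
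designs that, like EIP-1559, accept weaker incentives during demand
spikes.

\paragraph{What the results do not cover.}
The bounds are worst-case over transaction shapes, and a restricted
workload may allow much better ratios. They concern exact dominant
strategies. When transactions are small, the gain from a manipulation
may be small too, and we prove nothing about approximate or Bayesian
incentive compatibility. For mechanisms that are not account-blind, we
need truthful bidding to be the reference strategy in the definition of
OCA-proofness. Our mechanisms assume a trusted miner and are not claimed
to be MMIC. We have also ignored computation; the lane system in
Theorem~\ref{t:upper}(c) has exponentially many lanes.

\paragraph{Open questions.}
For randomized mechanisms, our lower bounds use a user with two real
transactions, while Theorem~\ref{t:det} needs only one real and one fake
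transaction. We do not determine the best randomized ratio for users of
the second kind. It would also be interesting to know whether lane
mechanisms are exactly optimal for small transactions and every number
of resources, as they are for two, and to find the leading constant in
the $\Theta(m/\log m)$ bound.

\end{document}
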